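# Sharp Conditions for Safeguarding Algorithmic Decisions under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms often let managers clip the output of an algorithm with caps and floors. Chen, Hu and Li (2022) give a sufficient condition and a different necessary condition for such a guardrail to lower the expected loss. These can be checked from the separate records of the human and the algorithm when the two are independent. We drop independence and obtain conditions that cannot be improved. For every quasiconvex loss and every hierarchy of caps and floors, we find in closed form the smallest and the largest benefit consistent with the marginal distributions. Each extreme comes from one joint distribution that is extremal at all loss levels at once. Among rules built from minima and maxima, hierarchies are the only ones that always have this property. For the remaining rules, and for interval guardrails whose endpoints are known to be ordered, a linear program gives the exact range. We also strengthen the known guarantees under price competition and data contamination.

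## 1. Introduction

Consider a grocery chain that buys software to set its order quantities. The store manager caps any order that looks too large, and the regional office may add a floor. Before making this review permanent, the chain wants to know whether it helps. It has a record of the software's errors from a pilot, and a record of the manager's errors from earlier years. It has no record of the two acting on the same day.

Chen, Hu and Li (2022), henceforth CHL, introduced a model of this kind of review. Their central result, Proposition 1, gives one sufficient and one necessary condition for a cap to be beneficial. Their Propositions 2 and 3 carry it over to intervals and covariates. The result has two limitations. First, the conditions do not meet. Second, they reduce to statements about the separate records only under independence. The manager and the software react to the same weather, promotions and sales history, so independence is hard to defend.

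We therefore ask what the separate records imply about the benefit when nothing is assumed about dependence. The answer has three parts.

- **Exact conditions.** For any hierarchy of caps and floors, Theorem 1 gives the smallest and largest possible benefit as one-dimensional integrals. Their signs determine whether the guardrail helps under every dependence structure and whether it helps under some. Given the same information as the conditions of CHL, ours are never weaker and can be strictly stronger (Proposition 1 and Example 1).
- **A converse.** Theorem 1 rests on the existence of a stochastically largest and a stochastically smallest loss. Theorem 2 shows that either exists for all marginals only if the rule is a hierarchy.
- **The remaining rules.** Theorem 3 describes all attainable loss distributions for any rule built from minima and maxima, and for ordered intervals.

We then revisit two use cases of CHL. We extend their price-matching theorem to nonlinear demand and dependent random prices. We also replace their sufficient condition under contaminated covariates by a necessary and sufficient one.

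## 2. Related Literature

This paper draws on two lines of work. The first gives conditions for human-AI complementarity. CHL is the closest, and our model and use cases come from that paper. Donahue et al. (2022) study weighted combinations of human and algorithmic decisions. Guo et al. (2026) obtain a threshold on the error correlation for confidence-based aggregation. Byun and Wilder (2026) take the joint law of the human and AI signals as known and seek rules that are robust to the AI's relation to the truth. Gan and Li (2026) design a deterministic guardrail for a biased agent under quadratic loss and moment ambiguity. In our setting the guardrail is random, the loss is any quasiconvex function, and the unknown object is the dependence.

The second line bounds functions of random variables with given marginals. Lai and Robbins (1976) construct a stochastically largest maximum. Meilijson and Nádas (1979) and Weiss (1986) give bounds for networks and reliability systems. Rychlik (1994) characterizes the laws of an order statistic under identical marginals, and Rychlik (1995) studies pointwise bounds and their attainability under nonidentical ones. Miziuła and Rychlik (2015) bound the dispersion of system lifetimes with exchangeable components. Lin et al. (2026) study optimal transport for order statistics, including bounds on monotone risk measures of a maximum.

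Our bounds for half-lines are the classical Boole–Fréchet bounds, and we claim no priority for describing the laws of a single minimum or order statistic. Our contribution concerns nested minima and maxima with unequal marginals under a non-monotone loss, where both tails must be controlled by one joint law. The converse uses the characterization of read-once functions by Gurvich (1977) and Karchmer et al. (1993).

## 3. An Analytical Framework for Guardrails under Unknown Dependence

A decision $x$ in a random state $W$ incurs a measurable loss $l(x,W)$. The state need not be observed.

**Assumption 1.** For each $w$, the function $l(\cdot,w)$ is quasiconvex with a minimizer $x^*(w)$ that is measurable in $w$, and $l(x^*(w),w)=0$.

The last requirement is a normalization that does not affect the benefit. We set $l(\pm\infty,w)=\infty$ and often suppress $W$. We write $\wedge$ for minimum, $\vee$ for maximum, and $x^\pm=(\pm x)\vee0$.

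**Algorithmic decision and human knowledge.** The algorithm proposes $X_0$, also written $X_a$, with $\mathbb E[l(X_a)]<\infty$. Humans supply bounds $X_1,\dots,X_m\in[-\infty,\infty]$. All of these variables and $W$ may be dependent.

**Safeguarded decision.** A *rule* $\varphi$ is a function built from its arguments with $\wedge$ and $\vee$. It is *hierarchical* (read-once) if it can be written with each argument appearing at most once. Examples are the cap $X_a\wedge X_h$, the floor and cap $(X_a\vee X_l)\wedge X_u$, and any sequence of reviewers who each clip what they receive. The final decision is $\hat X=\varphi(X_0,\dots,X_m)$, and the benefit is
$$\Delta=\mathbb E[l(X_a)]-\mathbb E[l(\hat X)].$$
The guardrail is *beneficial* if $\Delta\ge0$.

For a single cap, CHL show that $C_{\rm suf}\ge0$ is sufficient and $C_{\rm nec}\ge0$ is necessary, where
$$
\begin{aligned}
C_{\rm suf}&=\mathbb E[l(X_a)\mathbb I(X_h\le x^*<X_a)]-\mathbb E[l(X_h)\mathbb I(X_h\le x^*)],\\
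C_{\rm nec}&=\mathbb E[l(X_a)\mathbb I(X_a\ge x^*)]-\mathbb E[l(X_h)\mathbb I(X_h\le x^*<X_a)].
\end{aligned}
$$

**Separate records.** Like these conditions, ours use the size and the direction of each party's error. Define the *signed loss*
$$S_i=\operatorname{sgn}(X_i-x^*(W))\,l(X_i,W),$$
and let $F_i$ be its law. By Assumption 1, the signed loss is nondecreasing in the decision. Nondecreasing maps commute with $\wedge$ and $\vee$, so
$$l(\hat X)=|\hat S|,\qquad \Delta=\mathbb E|S_0|-\mathbb E|\hat S|,\qquad\text{where }\hat S=\varphi(S_0,\dots,S_m).\tag{1}$$

A *coupling* is a joint law with marginals $F_0,\dots,F_m$. Every coupling arises in the model, by taking $l(x)=|x|$ and $X_i=S_i$. If the loss does not depend on $W$, every coupling also arises with the given loss and the given laws of the $X_i$: draw each $X_i$ from its conditional law given $S_i$.

For a nonempty interval $J\subseteq[-\infty,\infty]$, let $J^\uparrow$ be $J$ together with all points above it, and let $J^\downarrow$ be $J$ together with all points below it. For a hierarchical rule, define $c_\varphi(J)$ recursively. If $\varphi$ is the $i$th argument, then $c_\varphi(J)=F_i(J)$. Otherwise,
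$$
\begin{aligned}
c_{\psi\wedge\chi}(J)&=\min\{c_\psi(J)+c_\chi(J),\ c_\psi(J^\uparrow),\ c_\chi(J^\uparrow)\},\\
c_{\psi\vee\chi}(J)&=\min\{c_\psi(J)+c_\chi(J),\ c_\psi(J^\downarrow),\ c_\chi(J^\downarrow)\}.
\end{aligned}\tag{2}
$$
For $s\ge0$, put
$$\underline q(s)=1-c_\varphi([-s,s]),\qquad \overline q(s)=\min\{1,\ c_\varphi([-\infty,-s))+c_\varphi((s,\infty])\}.$$

**Theorem 1 (Exact conditions for beneficial augmentation).** *Suppose Assumption 1 holds and $\varphi$ is hierarchical.*

*(i) Every coupling satisfies $\underline q(s)\le\mathbb P(l(\hat X)>s)\le\overline q(s)$ for all $s\ge0$.*

*(ii) There is a coupling that attains the lower bound for all $s$, and one that attains the upper bound for all $s$.*

*(iii) The smallest and largest benefits over all couplings are*
$$\Delta_{\min}=\mathbb E[l(X_a)]-\int_0^\infty\overline q(s)\,ds,\qquad \Delta_{\max}=\mathbb E[l(X_a)]-\int_0^\infty\underline q(s)\,ds.$$
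*Thus the guardrail is beneficial under every coupling if and only if $\Delta_{\min}\ge0$, and under some coupling if and only if $\Delta_{\max}\ge0$. If $\Delta_{\min}$ is finite, every value in $[\Delta_{\min},\Delta_{\max}]$ occurs.*

Part (ii) is the substance of the theorem. It implies that when $\Delta_{\min}<0\le\Delta_{\max}$, no criterion based on the separate records can decide the question. For a single cap the formulas are as follows.

**Corollary 1 (A single cap).** *If $\hat X=X_a\wedge X_h$, then*
$$
\begin{aligned}
\Delta_{\min}&=\int_0^\infty\max\Big\{\big(\mathbb P(S_a>s)-\mathbb P(S_h>s)\big)^+-\mathbb P(S_h<-s),\ -\mathbb P(|S_a|\le s)\Big\}\,ds,\\
\Delta_{\max}&=\int_0^\infty\min\Big\{\mathbb P(|S_h|\le s),\ \mathbb P(S_a>s),\ \mathbb P(|S_a|>s)-\mathbb P(S_h<-s)\Big\}\,ds.
\end{aligned}
$$

In the worst case, the human is credited only for overshoots that the algorithm commits more often than the cap does. She is charged for every cap that is too low, up to the probability that the algorithm was accurate. The second formula gives $\Delta_{\max}\le\mathbb E[l(X_a)]-\mathbb E[S_h^-]$. Hence the negative finding of CHL for algorithms with vanishing loss holds under any dependence.

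**Example 1 (Sharper thresholds).** Let $l(x)=|x|$, let $X_a$ be uniform on $[-1,1]$, and let $X_h$ be uniform on $[-k,k]$. Assuming independence, the conditions of CHL accept the cap for $k\le1/2$ and reject it for $k>2$. Corollary 1 gives
$$\Delta_{\min}=\frac{1-k-k^2}{2(2+k)}\quad(k\le1),\qquad \Delta_{\max}=\frac{1+k-k^2}{2(1+2k)}\quad(k\ge1).$$
The cap is beneficial under every coupling exactly when $k\le(\sqrt5-1)/2\approx0.618$. It is harmful under every coupling exactly when $k>(\sqrt5+1)/2\approx1.618$. Both thresholds improve although independence has been dropped. At $k=1$ the range is $[-1/6,1/6]$, while the couplings $X_h=X_a$ and $X_h=-X_a$ both give $\Delta=0$. So perfect positive and negative dependence are not the extremes.

**Example 2 (Assuming independence can mislead).** Let $l(x)=|x|$, let $X_a$ be uniform on $\{0,4\}$, and let $X_h$ be uniform on $\{-1,\infty\}$. Computed under independence, $C_{\rm suf}=1/2$. However, $\Delta=-1/2$ if the cap is imposed exactly when $X_a=0$.

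The bounds are easy to estimate. Suppose $|S_i|\le B$ and each $F_i$ is replaced by the empirical law of $N$ independent draws. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), with probability at least $1-\delta$ all distribution functions are uniformly accurate to $\epsilon=\sqrt{\log(2(m+1)/\delta)/(2N)}$. Errors at most add in (2), so both $\Delta_{\min}$ and $\Delta_{\max}$ are then accurate to $2(m+2)B\epsilon$.

Some rules, such as the median of three proposals, are not hierarchical. The next result shows that Theorem 1(ii) has no analogue for any of them.

**Theorem 2 (Only hierarchies have extreme losses).** *For a rule $\varphi$, the following are equivalent.*

*(i) The rule is hierarchical.*

*(ii) For all marginals, some coupling maximizes $\mathbb P(|\hat S|>s)$ for all $s\ge0$ simultaneously.*

*(iii) For all marginals, some coupling minimizes $\mathbb P(|\hat S|>s)$ for all $s\ge0$ simultaneously.*

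A similar obstacle appears if the floor is known never to exceed the cap, as in the interval guardrails of CHL. Call a coupling *ordered* if $S_l\le S_u$ almost surely. The bounds of Theorem 1 remain valid for ordered couplings but need not be attained by them. For instance, let $S_a$, $S_l$ and $S_u$ be uniform on $\{0,5\}$, $\{1,3\}$ and $\{2,4\}$. Ordered couplings give $\hat S$ the masses $(t,\frac12-t,\frac12-t,t)$ on $(1,2,3,4)$, for $t\in[0,\frac12]$. No two of these laws are stochastically comparable.

Both cases can still be solved exactly. Call three measures $(\nu^{-1},\nu^0,\nu^1)$ of total mass one *admissible* for a law $F$ if, for all $t\in[-\infty,\infty]$,
$$\nu^0\le F,\qquad(\nu^0+\nu^{-1})[-\infty,t]\le F[-\infty,t],\qquad(\nu^0+\nu^1)[t,\infty]\le F[t,\infty].\tag{3}$$
The first inequality is between measures.

**Theorem 3 (General rules and ordered intervals).** *Let $\varphi$ be any rule, and let $\Omega=\{\omega\in\{-1,0,1\}^{m+1}:\varphi(\omega)=0\}$. A probability law $\mu$ is the law of $\hat S$ under some coupling if and only if $\mu=\sum_{\omega\in\Omega}\mu_\omega$ for nonnegative measures $\mu_\omega$ such that, for every $i$,*
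$$\Big(\sum_{\omega:\,\omega_i=j}\mu_\omega\Big)_{j=-1,0,1}\quad\text{is admissible for }F_i.$$
*For $\hat S=(S_a\vee S_l)\wedge S_u$ and ordered couplings, the same holds with*
$$\Omega=\{(-1,0,1),\ (0,-1,1),\ (1,-1,0)\}$$
*in the coordinates $(a,l,u)$.*

The benefit $\mathbb E|S_0|-\int|x|\,d\mu$ and the constraints are linear in the $\mu_\omega$. For ordered intervals with marginals on a grid of $n$ points, each end of the range of $\Delta$ is therefore a linear program with $3n$ variables.

### 3.1. Covariate Information

The records may also contain a variable $V$, with values in a Polish space, so that the law of each pair $(V,S_i)$ is known. Let $\Delta_{\min}(V)$ and $\Delta_{\max}(V)$ be the bounds computed from the conditional laws given $V$.

**Proposition 1 (Side information and comparison with CHL).**

*(i) For a hierarchical rule, the smallest and largest benefits consistent with the laws of the pairs $(V,S_i)$ are $\mathbb E[\Delta_{\min}(V)]$ and $\mathbb E[\Delta_{\max}(V)]$.*

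*(ii) For a single cap, let $V$ list the signs of the $X_i-x^*(W)$. Then*
$$C_{\rm suf}\le\mathbb E[\Delta_{\min}(V)]\le\Delta\le\mathbb E[\Delta_{\max}(V)]\le C_{\rm nec}.$$
*The same holds for the two-sided conditions in Propositions 2 and 3 of CHL, with the conditional bounds taken over ordered couplings.*

The signs in part (ii) are the joint information that $C_{\rm suf}$ and $C_{\rm nec}$ already require. Thus every case settled by those conditions is also settled by ours.

## 4. Two Use Cases

### 4.1. Pricing Algorithm under Competition

A firm earns $\pi(p,p')$ when it charges $p$ and its competitor charges $p'$, with both prices in $[0,\bar p]$. The algorithm proposes $p_a$, and the analyst matches the competitor whenever $p'<p_a$. The resulting gain is
$$g(p_a,p')=\pi(p_a\wedge p',p')-\pi(p_a,p').$$
Theorem 1 of CHL treats linear demand, a fixed $p'$, and the infinite-sample limit of least squares. We allow both prices to be random, with quantile functions $Q_a$ and $Q'$.

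**Assumption 2.** The revenue $\pi$ and its own-price derivative $\pi_1$ are continuous. The derivative $\pi_1(p,p')$ is nondecreasing in $p'$. There is a price $p_{NE}$ such that $\pi_1(t,t)\le0$ for all $t\ge p_{NE}$.

**Theorem 4.** *Suppose Assumption 2 holds and $p_a\ge p_{NE}$ almost surely. Over all joint laws of the two prices, the range of $\mathbb E[g(p_a,p')]$ is*
$$\left[\int_0^1g(Q_a(z),Q'(z))\,dz,\ \ \int_0^1g(Q_a(z),Q'(1-z))\,dz\right].$$

Price matching is thus least valuable when the two prices move together. The proof is a classical rearrangement argument (see Tchen 1980).

The linear model $\pi=p(\alpha-\beta p+\gamma p')$ with $\beta>\gamma>0$ satisfies Assumption 2 with $p_{NE}=\alpha/(2\beta-\gamma)$. In that model,
$$g(p_a,p')=(p_a-p')^+\big(\beta p_a+(\beta-\gamma)p'-\alpha\big).$$
For deterministic prices with $p'<p_a$, matching helps if and only if $p'\ge(\alpha-\beta p_a)/(\beta-\gamma)$. At the least-squares limit this is the threshold $p_L$ of CHL.

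### 4.2. Data Contamination

The target is $Y=Z^\top\beta\in[y_-,y_+]$, and the loss is the squared error. The algorithm sees $Z+U$, where the error $U$ is independent of $Z$. Its prediction is clipped to a fixed interval $[x_l,x_u]$. Define
$$d=x_u-x_l,\qquad r=\max\{y_+-x_u,\ x_l-y_-,\ 0\}.$$

Theorem 4 of CHL gives the sufficient condition $(1-p)r^2\le pb^2$ when $\mathbb P(U^\top\beta\ge b)\ge p$ and $\mathbb P(U^\top\beta\le-b)\ge p$. The 2022 version also assumes $\mathbb E[UU^\top]\beta=0$, to make least squares consistent. This forces $U^\top\beta=0$ almost surely, so the two hypotheses are compatible only if the training and test errors have different laws. The next result does not need consistency.

**Theorem 5.** *Fix $b>0$ and $p\in(0,\frac12]$. Consider all laws of $Y\in[y_-,y_+]$ and a square-integrable error $D=X_a-Y$ such that $\mathbb P(D\ge b\mid Y)\ge p$ and $\mathbb P(D\le-b\mid Y)\ge p$. The guardrail is beneficial for all of them if and only if*
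$$(1-p)r^2\le pb^2+p\big(b^2-(r+d)^2\big)^+.\tag{4}$$

For wide intervals, (4) shows that the margin $b\sqrt{p/(1-p)}$ of CHL is optimal in this class. For narrow intervals the margin is larger, and it reaches $b\sqrt{2p}$ at $d=0$.

To apply the theorem, let the algorithm use any fixed coefficient vector $\hat\beta$, so that $D=U^\top\hat\beta+Z^\top(\hat\beta-\beta)$. Suppose that $\mathbb P(\pm U^\top\hat\beta\ge b_0)\ge p$ for both signs and that $|Z^\top(\hat\beta-\beta)|\le\eta<b_0$. Then the hypothesis holds with $b=b_0-\eta$.

## 5. Conclusion

We have determined what the separate records of humans and an algorithm imply about the value of a guardrail. The answer is explicit for hierarchies. For other rules and for ordered intervals it is a linear program, and we do not have a closed form.

Two directions remain open. One is to find the sharp range under partial knowledge of the dependence, such as positive association. The other is to treat vector decisions, where projection onto a guardrail no longer reduces to minima and maxima.

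---

# Appendix

## A. Proofs in Section 3

We begin with two lemmas on constructing couplings.

**Lemma 1.** *Let $(M,\omega)$ be a random element of $[-\infty,\infty]\times\{-1,0,1\}$, and let $\nu^j=\mathbb P(M\in\cdot\,,\ \omega=j)$. Then (3) holds if and only if, on an extension of the probability space, there is $S\sim F$ with $S\le M$ when $\omega=-1$, $S=M$ when $\omega=0$, and $S\ge M$ when $\omega=1$.*

**Proof.** If $S$ exists, each inequality in (3) follows from an inclusion of events.

Conversely, let $a$ and $b$ be the masses of $\nu^{-1}$ and $\nu^1$. The measure $G=F-\nu^0$ is nonnegative and has mass $a+b$. Split it into its lowest part $G^-$ of mass $a$ and the remainder $G^+$. By (3),
$$G^-[-\infty,t]=a\wedge G[-\infty,t]\ge\nu^{-1}[-\infty,t],\qquad G^+[t,\infty]=b\wedge G[t,\infty]\ge\nu^1[t,\infty].$$
So $G^-$ is stochastically below $\nu^{-1}$, and $G^+$ is stochastically above $\nu^1$. Using quantile couplings, draw $S\le M$ according to $G^-$ on $\{\omega=-1\}$ and $S\ge M$ according to $G^+$ on $\{\omega=1\}$. Put $S=M$ otherwise. The law of $S$ is $G^-+G^++\nu^0=F$. ∎

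**Lemma 2.** *Let $\psi$ and $\chi$ be rules in disjoint sets of variables. Suppose that, under couplings of their own variables, they have continuous distribution functions $P$ and $Q$ on $\mathbb R$. Let $H\ge P\vee Q$ be a distribution function whose increments are at most those of $P+Q$. Then $\psi\wedge\chi$ has distribution function $H$ under some coupling of all the variables.*

**Proof.** We have $dH=f\,d(P+Q)$ with $0\le f\le1$. Draw $(M,j)$ so that $M$ has law $f\,dP$ on $\{j=1\}$ and $f\,dQ$ on $\{j=2\}$. Condition (3) holds for the law $dP$ and the label $\omega=\mathbb I(j=2)$, because $f\le1$ and $H\ge P$. Lemma 1 gives $T_1\sim P$ with $T_1\ge M$ and equality on $\{j=1\}$. Likewise there is $T_2\sim Q$ with $T_2\ge M$ and equality on $\{j=2\}$. Thus $T_1\wedge T_2=M$.

Finally, draw the variables of $\psi$ from their conditional law given $\psi=T_1$, and those of $\chi$ from their conditional law given $\chi=T_2$. This is possible because the two sets are disjoint, and it preserves every marginal. ∎

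**Proof of Theorem 1.** If $\psi\wedge\chi\in J$, then at least one of $\psi,\chi$ lies in $J$ and both lie in $J^\uparrow$. The analogous statement holds for $\vee$. By induction, every coupling satisfies
$$\mathbb P(\varphi\in J)\le c_\varphi(J).\tag{5}$$
This proves (i). Part (iii) follows from (i), (ii) and (1) by integrating tail probabilities. Intermediate values are obtained by mixing the two extremal couplings.

It remains to prove (ii). Variables that do not occur in $\varphi$ can be added independently. In Steps 1 and 2 we assume that all $F_i$ are atomless and supported in $[-R,R]$. Every rule then has an atomless law, because it equals one of its arguments. By induction on (2), $c_\varphi(J)$ is monotone in $J$ and continuous in its endpoints. It is at most $\sum_iF_i(J)$, and it equals one when $J\supseteq[-R,R]$.

Both steps use induction on the number of variables, and the claims are immediate for one variable. Changing the signs of all variables exchanges $\wedge$ and $\vee$ and preserves both claims, with $\theta$ replaced by $1-\theta$ in Step 1. It therefore suffices to treat $\varphi=\psi\wedge\chi$.

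*Step 1: the largest loss.* Put $A_\varphi(t)=c_\varphi([-\infty,t])$ and $B_\varphi(t)=1-c_\varphi([t,\infty])$. We claim that, for each $\theta\in[0,1]$, some coupling gives $\varphi$ a distribution function $H$ with
$$\theta\wedge A_\varphi\le H\le\theta\vee B_\varphi.\tag{6}$$
By (2), $A_\varphi=1\wedge(A_\psi+A_\chi)$ and $B_\varphi=B_\psi\vee B_\chi$. Take $P$ and $Q$ satisfying (6) for $\psi$ and $\chi$ with the same $\theta$, and set
$$H=\max\{P,\ Q,\ \theta\wedge(P+Q)\}.$$
Each of the three functions is nondecreasing with increments at most those of $P+Q$, so the same is true of their maximum. Its limits are zero and one. Hence Lemma 2 applies. Moreover,
$$H\le\theta\vee P\vee Q\le\theta\vee B_\varphi,\qquad H\ge\theta\wedge\big((\theta\wedge A_\psi)+(\theta\wedge A_\chi)\big)=\theta\wedge A_\varphi.$$
This proves (6).

Now let $a(s)=A_\varphi(-s)$ and $b(s)=1-B_\varphi(s)$. These functions are continuous, nonincreasing and eventually zero, and $a(0)+b(0)\ge1$ by (5). Choose $s_0\ge0$ with $a(s_0)+b(s_0)=1$, and take $\theta=a(s_0)$. By (6),
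$$\mathbb P(|\varphi|>s)\ge\big(\theta\wedge a(s)\big)+\big((1-\theta)\wedge b(s)\big).$$
The right side equals $1$ for $s\le s_0$ and $a(s)+b(s)$ for $s\ge s_0$. It is therefore $\overline q(s)$, and (i) gives equality.

*Step 2: the smallest loss.* We work inside $[-R,R]$, so that $[x,y]^\uparrow=[x,R]$. A *sweep* is an increasing family of intervals $J_\tau=[x_\tau,y_\tau]$, $\tau\in[0,1]$, with continuous endpoints, such that $J_0$ is a point and $J_1=[-R,R]$. We claim that, for every sweep, some coupling satisfies
$$\mathbb P(\varphi\in J_\tau)=c_\varphi(J_\tau)\quad\text{for all }\tau.\tag{7}$$
The sweep $[-\tau R,\tau R]$ then attains $\underline q$.

By the intermediate value theorem, there is $\sigma\in[0,1]$ with
$$c_\psi(J_\sigma)+c_\chi(J_\sigma)=c_\psi(J_\sigma^\uparrow)\wedge c_\chi(J_\sigma^\uparrow).\tag{8}$$
Indeed, the left side runs from $0$ to $2$ along the sweep, while the right side stays in $[0,1]$.

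Form a new sweep as follows. Follow $J_\tau$ up to $\sigma$, then move the right endpoint to $R$, and then move the left endpoint to $-R$. The new sweep contains $J_\tau$ for every $\tau\le\sigma$ and $J_\tau^\uparrow$ for every $\tau\ge\sigma$. Apply the induction hypothesis to $\psi$ and $\chi$ with this sweep, and let $P$ and $Q$ be the resulting distribution functions. Define
$$
H(t)=\begin{cases}
(P\vee Q)(t),&t\le x_\sigma,\\
(P\vee Q)(x_\sigma)+(P+Q)(t)-(P+Q)(x_\sigma),&x_\sigma\le t\le y_\sigma,\\
1,&t\ge y_\sigma.
\end{cases}
$$
By (8), the middle expression equals one at $y_\sigma$. So $H$ is a continuous distribution function with increments at most those of $P+Q$. Also $H\ge P\vee Q$, because on $J_\sigma$ the function $H$ grows at least as fast as $P$ and as $Q$. By Lemma 2, some coupling gives $\varphi$ the distribution function $H$. Under this coupling,
$$
\mathbb P(\varphi\in J_\tau)=\begin{cases}
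c_\psi(J_\tau)+c_\chi(J_\tau),&\tau\le\sigma,\\
1-(P\vee Q)(x_\tau)=c_\psi(J_\tau^\uparrow)\wedge c_\chi(J_\tau^\uparrow),&\tau\ge\sigma.
\end{cases}
$$
Both expressions are at least $c_\varphi(J_\tau)$ by (2). Together with (5), this proves (7).

*Step 3: general marginals.* The map $\arctan$ is odd and strictly increasing on $[-\infty,\infty]$. Applying it to all variables and to $s$, we may assume that the supports are bounded. Let $F_i^k$ be the convolution of $F_i$ with the uniform law on $[0,1/k]$. Let $q$ denote either $\underline q$ or $\overline q$, and let $q^k$ be its counterpart for the $F_i^k$.

The number $q(s)$ is a continuous function of the masses that the $F_i$ assign to finitely many intervals with endpoints in $\{\pm s,\pm\infty\}$. Hence $q^k(s)\to q(s)$ for all but countably many $s$. Each of these masses is right-continuous in $s$, so $q$ is right-continuous.

By Steps 1 and 2, some coupling of the $F_i^k$ attains $q^k$. These couplings are supported in a common compact set, so a subsequence converges weakly to a coupling of the $F_i$. Since $|\varphi|$ is continuous, the limit satisfies $\mathbb P(|\varphi|>s)=q(s)$ for all but countably many $s$. Right-continuity extends this to all $s\ge0$. ∎

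**Proof of Corollary 1.** By (2),
$$
\begin{aligned}
\overline q(s)&=\min\big\{1,\ \mathbb P(S_a<-s)+\mathbb P(S_h<-s)+\min\{\mathbb P(S_a>s),\mathbb P(S_h>s)\}\big\},\\
1-\underline q(s)&=\min\big\{\mathbb P(|S_a|\le s)+\mathbb P(|S_h|\le s),\ \mathbb P(S_a\ge-s),\ \mathbb P(S_h\ge-s)\big\}.
\end{aligned}
$$
Subtract $\overline q(s)$ and $\underline q(s)$ from $\mathbb P(|S_a|>s)$ and integrate. ∎

**Proof of Example 1.** Under independence, $C_{\rm suf}=(1-2k)/8$ and $C_{\rm nec}=(2-k)/8$. Let $a(s)=(1-s)^+/2$ and $h(s)=(1-s/k)^+/2$. Their integrals are $1/4$ and $k/4$.

For $k\le1$, the integrand of $\Delta_{\min}$ is $\max\{a-2h,\,2a-1\}$. It exceeds $a-2h$ by a triangle of height $1/2$ and base $[0,k/(2+k)]$. Hence $\Delta_{\min}=\frac14-\frac k2+\frac{k}{4(2+k)}$.

For $k\ge1$, the integrand of $\Delta_{\max}$ is $\min\{1-2h,\,2a-h\}$. It falls short of $2a-h$ by a triangle of height $1/2$ and base $[0,k/(1+2k)]$. Hence $\Delta_{\max}=\frac12-\frac k4-\frac{k}{4(1+2k)}$.

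These simplify to the stated formulas. Finally, under independence $|X_a\wedge X_h|$ and $|X_a\vee X_h|$ have the same law and sum to $|X_a|+|X_h|$, so $\Delta=(1-k)/4$. Thus $\Delta_{\min}<0$ for $k>1$ and $\Delta_{\max}>0$ for $k<1$. ∎

**Proof of Theorem 2.** Theorem 1 shows that (i) implies (ii) and (iii).

Suppose $\varphi$ is not hierarchical. Rules commute with thresholding, so a rule is determined by its restriction to $\{0,1\}^{m+1}$, which is a nonconstant monotone Boolean function. A *minterm* is a minimal set of variables that forces the value $1$ when set to $1$. A *maxterm* is a minimal set that forces the value $0$ when set to $0$. Every minterm meets every maxterm. By Gurvich (1977) and Karchmer et al. (1993), the function has a read-once formula in $\wedge,\vee$ if and only if each such intersection has exactly one element.

So there are a minterm $C$ and a maxterm $C'$ such that $K=C\cap C'$ has at least two elements. Let $S_i=2$ on $C\setminus K$, $S_i=0$ on $C'\setminus K$, and $S_i=1$ outside $C\cup C'$. For $i\in K$, let $S_i$ be uniform on $\{0,2\}$.

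The variables equal to $2$ form a subset of $C$, and those equal to $0$ form a subset of $C'$. By minimality, $\hat S=2$ if all variables in $K$ equal $2$, $\hat S=0$ if they all equal $0$, and $\hat S=1$ otherwise. Making them all equal gives $\mathbb P(\hat S=0)=\mathbb P(\hat S=2)=1/2$. Making two of them always differ gives $\hat S\equiv1$.

A coupling as in (ii) must therefore have $\mathbb P(\hat S=2)\ge1/2$ and $\mathbb P(\hat S=0)=0$. The first requirement forces the variables in $K$ to be equal almost surely, which contradicts the second. Exchanging $0$ and $2$ rules out (iii). ∎

**Proof of Theorem 3.** Given a coupling, put $M=\hat S$, and let $\omega_i$ be $-1$, $0$ or $1$ according as $S_i<M$, $S_i=M$ or $S_i>M$. This comparison is a nondecreasing map, so $\varphi(\omega)=0$. By Lemma 1, the measures $\mu_\omega$ that describe the joint law of $(M,\omega)$ satisfy the stated conditions.

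Conversely, draw $(M,\omega)$ from the given measures. Conditionally on it, draw the $S_i$ independently using Lemma 1. Let $f_-$ map $(-1,0,1)$ to $(-\infty,M,M)$, and let $f_+$ map $(-1,0,1)$ to $(M,M,\infty)$. Both maps are nondecreasing, and $f_-(\omega_i)\le S_i\le f_+(\omega_i)$. Hence
$$M=f_-(\varphi(\omega))\le\varphi(S_0,\dots,S_m)\le f_+(\varphi(\omega))=M.$$

For intervals, the three listed labels stand for
$$S_a\le S_l=M\le S_u,\qquad S_l\le S_a=M\le S_u,\qquad S_l\le S_u=M\le S_a.$$
At least one of these holds if and only if $S_l\le S_u$ and $M=\hat S$. The same two arguments apply, with $\omega$ taken to be the first label that holds. ∎

**Proof of Proposition 1.** (i) Conditioning on $V$ and applying Theorem 1 gives the bounds. To attain them, we need an extremal coupling that depends measurably on the marginals.

Consider the pairs consisting of a vector of marginals and a coupling of them that attains $\overline q(s)$ at every rational $s\ge0$. They form a Borel set in a product of compact metric spaces. Each section is nonempty by Theorem 1. It is compact because it is obtained by prescribing the marginals and the law of the continuous function $|\varphi|$. A Borel set with nonempty compact sections has a Borel selector (Kechris 1995, Theorem 18.18). The same argument applies to $\underline q$.

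(ii) Take any joint law consistent with the laws of the pairs $(V,S_i)$. Events comparing $X_i$ with $x^*$ are determined by $V$. Moreover, $S_i\le0$ on $\{X_i\le x^*\}$ and $S_i\ge0$ on $\{X_i\ge x^*\}$.

For a cap, we always have $S_h^-\le|\hat S|\le|S_a|+S_h^-$. On $\{X_h\le x^*<X_a\}$ we have $|\hat S|=S_h^-$, and on $\{X_a\le x^*\}$ we have $|\hat S|\ge|S_a|$. Therefore
$$|S_a|\,\mathbb I(X_h\le x^*<X_a)-S_h^-\ \le\ |S_a|-|\hat S|\ \le\ (|S_a|-S_h^-)\,\mathbb I(X_a>x^*).$$
The outer terms have expectations $C_{\rm suf}$ and $C_{\rm nec}$ under every such joint law. This proves the claim for a cap.

For an ordered interval, let $T=S_u^-+S_l^+$ be the distance from $0$ to $[S_l,S_u]$. Then $T\le|\hat S|\le|S_a|+T$. We have $|\hat S|=T$ on the events $E_1=\{X_u\le x^*\le X_a\}$ and $E_2=\{X_a\le x^*\le X_l\}$, which overlap only where $S_a=0$. Thus
$$\mathbb E\big[|S_a|(\mathbb I(E_1)+\mathbb I(E_2))\big]-\mathbb E[T]\ \le\ \Delta\ \le\ \mathbb E|S_a|-\mathbb E\big[S_u^-\mathbb I(E_1)+S_l^+\mathbb I(E_2)\big].$$
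The outer terms depend only on the laws of the pairs $(V,S_i)$. Their nonnegativity gives, respectively, the sufficient and the necessary condition in Propositions 2 and 3 of CHL. ∎

## B. Proofs in Section 4

**Proof of Theorem 4.** Let $k_t(h)=-\pi_1(t,h)\,\mathbb I(h<t)$, so that $g(a,h)=\int_0^ak_t(h)\,dt$. For $t\ge p_{NE}$ and $h<t$, Assumption 2 gives $-\pi_1(t,h)\ge-\pi_1(t,t)\ge0$. So for $t\ge p_{NE}$ the function $k_t$ is nonnegative and nonincreasing. Since $p_a\ge p_{NE}$, Tonelli's theorem yields
$$\mathbb E[g(p_a,p')]=\mathbb E[g(p_{NE},p')]+\int_{p_{NE}}^{\bar p}\int_0^\infty\mathbb P\big(p_a>t,\ k_t(p')>y\big)\,dy\,dt.$$
The first term does not depend on the coupling. The event in the integrand is the intersection of an upper tail of $p_a$ and a lower tail of $p'$. If these tails have probabilities $e_1$ and $e_2$, the integrand lies in $[(e_1+e_2-1)^+,\ e_1\wedge e_2]$. For $z$ uniform on $(0,1)$, the pair $(Q_a(z),Q'(z))$ attains the lower end for all $(t,y)$, and $(Q_a(z),Q'(1-z))$ attains the upper end. Mixtures give the values in between. ∎

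**Proof of Theorem 5.** For $\rho\ge0$, let
$$h(\rho)=pb^2+p\big(b^2-(\rho+d)^2\big)^+-(1-p)\rho^2.$$
This function is strictly decreasing, and $h(b)=(2p-1)b^2\le0$. Condition (4) says that $h(r)\ge0$, so it implies $r\le b$.

Assume (4) and condition on $Y=y$. If $y\in[x_l,x_u]$, clipping cannot increase the error. Otherwise, by symmetry, let $y=x_u+\rho$ with $0<\rho\le r$. Clipping projects the error $x$ onto $[-\rho-d,-\rho]$, so the gain is
$$G(x)=\begin{cases}x^2-\rho^2,&x\ge-\rho,\\ \big(x^2-(\rho+d)^2\big)^+,&x\le-\rho.\end{cases}$$
Since $\rho\le b$,
$$G(x)\ge-\rho^2+b^2\,\mathbb I(x\ge b)+\Big(\rho^2+\big(b^2-(\rho+d)^2\big)^+\Big)\mathbb I(x\le-b).$$
Hence $\mathbb E[G(D)\mid Y=y]\ge h(\rho)\ge h(r)\ge0$. Averaging over $Y$ proves sufficiency.

If (4) fails, then $r>0$, and by symmetry we may take $r=y_+-x_u$. Let $Y\equiv y_+$. Let $D$ equal $b$ and $-b$ with probability $p$ each, and $0$ otherwise. The benefit is $h(r)<0$ if $r\le b$, and it is $2pb^2-r^2<0$ if $r>b$. ∎
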